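\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proofof}[1]{\vskip 0.2cm\noindent\textit{Proof of #1}\par}
\newcommand{\eop}{\par\hfill $\Box$\vskip 0.2cm}

\begin{document}

\title{Exact Controllability Times and the Topology of the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the smooth systems on a closed connected manifold $N$ that are controllable in time at most $1$, and for which at least one transfer can be made in every duration of a subinterval of $[0,1]$ of length $\delta$. We determine, for every $N$, the order of the largest exact controllability time of these systems as $\delta\to0$.

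This time is at most $2$ if the Euler characteristic of $N$ is not zero. It is of order $1/\delta$ if $N$ fibers over the circle, and of order $\log(1/\delta)$ in all other cases. The logarithmic upper bound uses a covering theorem from a recent preprint of Wang and Xue.

In particular the exact controllability time, when finite, is bounded by a multiple of the controllability time, uniformly over the systems on $N$, if and only if the Euler characteristic is not zero.
\end{abstract}

\section{Introduction.}

This paper is about the time $\Tex$ after which a system
$$
(\Sigma) \qquad\qquad\qquad \dot{x}=f(x,u)
$$
on a closed connected manifold $N$ can join any two points in any prescribed duration (the assumptions are listed in Section \ref{prelim}). We compare it with a time $T$ such that any two points can be joined in a duration at most $T$.

Jouan proved in \cite{Jouan10} that such a $T$ exists for every controllable system. He also gave two conditions under which $\Tex$ is finite, extending results of Jurdjevic and Sussmann on Lie groups \cite{JS72}. If the system has an equilibrium, his proof gives $\Tex\leq 2T$. If the zero-time ideal has full rank at one point, the time comes from a compactness argument and is not estimated. Topology enters through both conditions. The first is automatic on even-dimensional spheres. The second is automatic for controllable analytic systems on compact simply connected manifolds (\cite{SJ72}, see also \cite{Elliott71}). This leaves open how long one has to wait, and whether the topology of $N$ governs that delay. For instance, does a bound like $2T$ hold on $S^3$?

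\vskip 0.2cm

To ask the question precisely we measure the freedom that the system has in its timing. We say that $(\Sigma)$ is of \textit{type} $(T,\delta)$ if it is controllable in time at most $T$, and if some pair of points can be joined in every duration of a subinterval of $[0,T]$ of length $\delta$. Each of Jouan's conditions provides a $\delta>0$. Taking $T$ as the unit of time, we set
$$
W_N(\delta)=\sup\{\Tex(\Sigma);\ (\Sigma)\mbox{ is a system of type }(1,\delta)\mbox{ on }N\}.
$$
The main result (Section \ref{regimes}, Theorem \ref{trichotomy}) gives the order of this function on every manifold:

\vskip 0.1cm
{\it
(i) If $\chi(N)\neq0$, then $1\leq W_N(\delta)\leq2$.

(ii) If $\chi(N)=0$ and $N$ does not fiber over the circle, then $W_N(\delta)$ is of order $\log(1/\delta)$ as $\delta\to0$.

(iii) If $N$ fibers over the circle, then $W_N(\delta)$ is of order $1/\delta$.
}
\vskip 0.1cm

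The constants are absolute, except for a factor $\sqrt{1+b_1(N)}$ in the upper bound of (ii), where $b_1$ is the first Betti number. Case (i) is Jouan's argument together with the Poincar\'e--Hopf theorem. Case (iii) is elementary. In arbitrary units it reads $T^2/\delta$, and is the analogue of Wielandt's quadratic bound for primitive matrices \cite{Wielandt50}. The substance of the paper is case (ii), of which, to our knowledge, neither bound was known.

\vskip 0.2cm

The upper bound is proved in Section \ref{upper} (Theorem \ref{log}), under a hypothesis that can also be checked on manifolds that fiber:

\vskip 0.1cm
{\it Let $(\Sigma)$ be of type $(T,\delta)$. Assume that $N$ does not fiber over the circle, or that one vector field of the system has no global cross-section, or that one closed trajectory of positive duration is null-homologous. Then $\Tex\leq C\sqrt{1+b_1(N)}\;T\log(2T/\delta)$, with $C$ absolute.}
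\vskip 0.1cm

No rank condition is assumed, and the size of the vector fields plays no role. The proof attaches a closed one-form on $N$ to each function that respects the short additive relations between return times. This turns the problem into a question on sums in a finite abelian group, which is settled by the geometry of numbers. The last step uses a covering theorem from the preprint \cite{WX26} of Wang and Xue. With the earlier theorem of Reis and Rothvoss \cite{RR23} in its place, the same proof loses only a factor of order $(\log\log(T/\delta))^3$.

\vskip 0.2cm

Section \ref{lower} contains the matching examples (Theorem \ref{examples}):

\vskip 0.1cm
{\it Every closed connected manifold of dimension at least $3$ with $\chi(N)=0$ carries, for each $k\geq1$, a control affine system of type $(136,2^{-k-1})$ with $\Tex\geq k/29-1$.}
\vskip 0.1cm

In these systems each binary digit of the duration of a loop has to be adjusted in a different region. The planar model behind them adapts the trees used by Frankel and Katz \cite{FK93}, and by Liokumovich \cite{Liokumovich13}, to build surfaces of small diameter that are hard to sweep out or to cut in halves. Our task is to carry this idea along a nonsingular flow on an arbitrary manifold while keeping $T$ bounded.

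Some applications, to spheres, compact Lie groups and systems with small controls, are given in Section \ref{applications}.


\section{Preliminaries}\label{prelim}

The state space $N$ is a smooth, compact, connected manifold without boundary, of dimension $n\geq1$. The control set $\U$ is a nonempty closed subset of some $\R^m$, and $f$ is smooth. The inputs are the measurable, locally bounded functions with values in $\U$. An input applied during a time $t$ defines a diffeomorphism of $N$, which we call a \textit{controlled diffeomorphism of duration} $t$.

As in \cite{Jouan10}, $\A(x,t)$ and $\A(x,\leq t)$ are the sets reachable from $x$ at time $t$ and in time at most $t$. We put
$$
\Tex=\inf\{t>0;\ \A(x,t)=N\mbox{ for all }x\in N\}.
$$
If $\A(x,t)=N$ for all $x$, the same holds at all later times.

Let $0<\delta\leq T$. The system is of type $(T,\delta)$ if
\begin{enumerate}
\item $\A(x,\leq T)=N$ for all $x\in N$;
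\item there are two points $x,y$ and a closed interval $I\subset[0,T]$ of length $\delta$ such that $y\in\A(x,t)$ for all $t\in I$.
\end{enumerate}
Replacing $f$ by $Tf$ gives a system of type $(1,\delta/T)$ and divides $\Tex$ by $T$.

An equilibrium gives the second condition with $\delta=T$. If the zero-time ideal has full rank at $x$, then $\A(x,t)$ has an interior point $y$ for some $t<T$. Following one vector field backward from $y$ shows that $y\in\A(x,t')$ for all $t'$ slightly larger than $t$, so the condition holds with some $\delta>0$. Finally, every system with $\Tex<\infty$ is of type $(T,\delta)$ for some $T$ and $\delta$.

\vskip 0.2cm

Let $(\Sigma)$ be of type $(1,\delta)$, and fix a point $o$. The set of \textit{return times}
$$
R=\{t\geq0;\ o\in\A(o,t)\}
$$
contains $0$ and is stable under addition. Going from $o$ to $x$, then to $y$, then back to $o$, we see that
\begin{equation}\label{interval}
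R\mbox{ contains a closed interval }J\subset[0,3]\mbox{ of length }\delta.
\end{equation}
Any transfer can be made through $o$ in time at most $2$, and a loop can be inserted at $o$. Hence
\begin{equation}\label{return}
[t_0,+\infty[\,\subset R\ \Longrightarrow\ \Tex\leq t_0+2.
\end{equation}
On the other hand $\Tex\geq t$ for every $t>0$ that is not a return time.

\vskip 0.2cm

We say that a system \textit{winds} if there are a closed one-form $\omega$ and a time $\tau>0$ such that $\int_\gamma\omega\geq1$ for every trajectory $\gamma$ of duration $\tau$. A vector field $X$ has a \textit{global cross-section} if $X\theta>0$ for some smooth map $\theta:N\to\R/\Z$. The next lemma is the classical argument of \cite{Schwartzman57} and \cite{Tischler70}.

\begin{lemma}\label{winding}
If $(\Sigma)$ winds, then each vector field $f(.,u)$ has a global cross-section, $N$ fibers over the circle, and no closed trajectory of positive duration is zero in $H_1(N,\R)$.
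\end{lemma}

\proofof{Lemma \ref{winding}}

Let $\phi_t$ be the flow of $X=f(.,u)$. The closed form $\int_0^\tau\phi_t^*\omega\,dt$ takes values at least $1$ on $X$. A nearby closed form with rational periods is still positive on $X$, and a positive multiple of it is the differential of a map $\theta:N\to\R/\Z$. This map is a submersion of a closed manifold, hence a fibration.

The integral of $\omega$ over a closed trajectory of positive duration, run $j$ times, tends to $+\infty$ with $j$. This proves the last assertion.
\eop


\section{The logarithmic upper bound}\label{upper}

\begin{theorem}\label{log}
Let $(\Sigma)$ be a system of type $(T,\delta)$ that does not wind. Then
$$
\Tex\leq3000\,\sqrt{1+b_1(N)}\ T\,\log_2(24T/\delta).
$$
\end{theorem}

The proof rests on two lemmas, the first of which involves no control system. Let $S$ be a subset of a finite abelian group $G$. A function $\ell:S\to\R$ is called \textit{additive} if
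$$
\pm s_1\pm\dots\pm s_j=0\ \Longrightarrow\ \pm\ell(s_1)\pm\dots\pm\ell(s_j)=0
$$
for all $j\leq20$ and $s_1,\dots,s_j\in S$, with the same signs on both sides. This is a variant of the notion of Freiman homomorphism. A \textit{character} is a homomorphism $\xi:G\to\R/\Z$.

\begin{lemma}\label{sums}
Let $S$ generate the finite abelian group $G\neq\{0\}$. Assume that

(a) the additive functions on $S$ form a vector space of dimension at most $r$;

(b) no additive function $\ell$ with $|\ell|\leq1/20$ coincides on $S$, modulo $1$, with a nonzero character.

\noindent Then each element of $G$ is a sum of at most $320\sqrt{1+r}\,\log_2|G|$ elements of $S$.
\end{lemma}

The second lemma checks these hypotheses for return times. Let $(\Sigma)$ be of type $(1,\delta)$. Put $q=\lceil7/\delta\rceil$ and $h=1/q$. By (\ref{interval}) we can choose $p\in h\Z$ with $[p-3h,p+3h]\subset J$. Let
$$
G=h\Z/p\Z,\qquad\qquad S=R\cap h\Z\cap[0,8].
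$$
Then $3\leq|G|=pq\leq24/\delta$. Since $p$ and $p+h$ belong to $S$, the image of $S$ generates $G$.

\begin{lemma}\label{forms}
If $(\Sigma)$ does not wind, the image of $S$ in $G$ satisfies (a) with $r=b_1(N)$, and it satisfies (b).
\end{lemma}

We shall use the following result, which is Theorem 1.2 of \cite{WX26}. Let $\Lambda$ be a lattice of full rank in $\R^d$ and $\Delta$ a convex body. For $1\leq k\leq d$ put
$$
r_k=\max_\pi\left(\frac{\det\pi(\Lambda)}{k!\,\vol_k\pi(\Delta)}\right)^{1/k},
$$
where $\pi$ runs over the orthogonal projections of rank $k$ for which $\pi(\Lambda)$ is a lattice. Then the least $\mu\geq0$ such that $\Lambda+\mu\Delta=\R^d$ satisfies
\begin{equation}\label{covering}
\mu\leq\max_{1\leq k\leq d}r_k+\sum_{j=1}^d\ \max_{j\leq k\leq d}r_k.
\end{equation}

\proofof{Lemma \ref{sums}}

The set $S$ may be very large, so we begin by selecting a short list of its elements. Let $D=(s_1,\dots,s_d)$ be a list of elements of $S$ that generates $G$, repetitions being allowed. Its lattice of relations is $\Lambda_D=\{z\in\Z^d;\ \sum z_is_i=0\}$, and the dual lattice is
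$$
\Gamma_D=\{y\in\R^d;\ \mbox{for some character }\xi,\ y_i\equiv\xi(s_i)\mbox{ mod }1\mbox{ for all }i\}.
$$
The character is determined by $y$ and is denoted by $\xi_y$. The lattice $\Gamma_D$ contains $\Z^d$ with index $|G|$.

For a subgroup $L$ of $\Gamma_D$ let $\det L$ be its covolume in its linear span, with $\det\{0\}=1$. Put
$$
H(L)=2^{\rk L}\det L,\qquad\qquad m(D)=\min_{L\subset\Gamma_D}H(L).
$$
The minimum exists because the Gram determinants are rational numbers with a common denominator. The subgroup $L\cap\Z^d$ has determinant at least $1$ and index at most $|G|$ in $L$. Therefore $1/|G|\leq m(D)\leq1$.

Start from a generating list of length at most $\log_2|G|$. As long as some $s\in S$ satisfies $m(D,s)\geq2m(D)$, append it to the list. This can happen at most $\log_2|G|$ times. We end with a list $D$ such that
\begin{equation}\label{stop}
d\leq2\log_2|G|,\qquad\qquad m(D,s)<2m(D)\quad\mbox{for all }s\in S.
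\end{equation}

Let $a=40\sqrt{1+r}$, and let $L_0$ be a subgroup of $\Gamma_D$ that minimizes $a^{\rk L}\det L$. We are going to show that $L_0=\{0\}$. (Such minimizers come from the canonical filtration of \cite{Stuhler76} and \cite{Grayson84}.) A subgroup $L'$ of corank $j$ in $L_0$ satisfies $\det L'\geq a^j\det L_0$. This has two consequences.
\begin{enumerate}
\item Every proper subgroup $L'$ of $L_0$ satisfies $H(L')\geq2H(L_0)$. If the corank is positive this follows from $a\geq4$, and otherwise the index is at least $2$.
\item Let $w$ belong to the span of $L_0$, with $|w|<a$ and $\langle w,L_0\rangle\subset\Z$. Then $w=0$. Otherwise $L_0\cap w^\perp$ would have corank $1$ and determinant at most $|w|\det L_0$.
\end{enumerate}

Fix $s\in S$. Let $\hat L\subset\Gamma_{(D,s)}\subset\R^{d+1}$ realize $m(D,s)$, and let $L\subset\Gamma_D$ be its projection to the first $d$ coordinates. The kernel of the projection $\Gamma_{(D,s)}\to\Gamma_D$ is $\Z e_{d+1}$. If $\hat L$ contained a nonzero vector of this kernel, we would have $H(\hat L)\geq2H(L)\geq2m(D)$, contrary to (\ref{stop}). So $\hat L$ is the graph over $L$ of a linear form $\langle v,.\rangle$, with $v$ in the span of $L$, and
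$$
\sqrt{1+|v|^2}\ H(L)=H(\hat L)<2m(D).
$$
It follows that $|v|<\sqrt3$ and $H(L)<2H(L+L_0)$. The classical inequality
$$
\det(L\cap L_0)\,\det(L+L_0)\leq\det L\,\det L_0
$$
(see \cite{Stuhler76}, \cite{Grayson84}) now gives $H(L\cap L_0)<2H(L_0)$. By the first consequence above, $L_0\subset L$. Let $v_s$ be the orthogonal projection of $v$ on the span of $L_0$. We have obtained
\begin{equation}\label{lift}
|v_s|<\sqrt3,\qquad\qquad\langle v_s,y\rangle\equiv\xi_y(s)\mbox{ mod }1\quad\mbox{for all }y\in L_0.
\end{equation}

Consider a relation of at most $20$ terms between elements of $S$. The corresponding signed sum of the vectors $v_s$ has integer products with $L_0$, and its norm is less than $20\sqrt3<a$. By the second consequence it vanishes. Thus
$$
\ell_y(s)=\langle v_s,y\rangle
$$
is an additive function for every $y$ in the span of $L_0$. For the same reason $v_{s_i}$ is equal to the projection of $e_i$ on this span, so that $\ell_y(s_i)=y_i$. The linear map $y\mapsto\ell_y$ is therefore injective, and $\rk L_0\leq r$ by (a).

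Suppose that $L_0\neq\{0\}$. Comparison with the zero subgroup gives $\det L_0\leq a^{-\rk L_0}$. By Minkowski's theorem $L_0$ contains a vector $y$ with $0<|y|\leq\sqrt r/a<1/40$. Then $y\notin\Z^d$, so $\xi_y\neq0$, while $|\ell_y|\leq1/20$ by (\ref{lift}). This contradicts (b). Hence $L_0=\{0\}$, which means that
\begin{equation}\label{nodense}
\det L\geq a^{-\rk L}\qquad\mbox{for every subgroup }L\mbox{ of }\Gamma_D.
\end{equation}

We apply (\ref{covering}) to $\Lambda_D$ and to the simplex $\Delta$ with vertices $0,e_1,\dots,e_d$. Let $\pi$ be an orthogonal projection of rank $k$ such that $\pi(\Lambda_D)$ is a lattice. Its dual lattice is $\Gamma_D\cap\pi(\R^d)$, so $\det\pi(\Lambda_D)\leq a^k$ by (\ref{nodense}). By the Cauchy--Binet formula, the squared volumes of the parallelepipeds spanned by $k$ of the vectors $\pi(e_i)$ add up to $1$. Consequently
$$
k!\,\vol_k\pi(\Delta)\geq\binom dk^{-1/2}\geq\left(\frac k{ed}\right)^{k/2},
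$$
and $r_k\leq a\sqrt{ed/k}$. Since $1+\sum_{j=1}^dj^{-1/2}\leq2\sqrt d$, we get $\mu\leq4ad$.

Every class of $\Z^d/\Lambda_D=G$ thus contains a point of $4ad\,\Delta$. The coordinates of this point are nonnegative integers whose sum is at most $4ad\leq320\sqrt{1+r}\,\log_2|G|$.
\eop

\proofof{Lemma \ref{forms}}

We first cover $N$ by open sets on which the travel times from and to $o$ are almost constant. The manifold is the union of the $q$ sets
$$
\bigcup_{kh\leq t\leq(k+1)h}\A(o,t),\qquad k=0,\dots,q-1.
$$
The inputs with values in a given compact subset of $\U$ form a Polish space for the $L^1$ distance, and the endpoint depends continuously on the time and on such an input. The sets above are therefore analytic, and have the Baire property \cite{Kechris95}. One of them is not meager, so it contains a nonempty open set $V$ up to a meager set.

Every point of $N$ lies in $\Phi(V)$ for some controlled diffeomorphism $\Phi$ of duration at most $1$. Outside a meager set, the points of $\Phi(V)$ are reached from $o$ at times that belong to one closed subinterval of $[0,2]$ of length $h$. We argue in the same way for the time-reversed system, and take intersections. This gives a finite open cover $(V_i)$ of $N$ and numbers $t_i,t_i'\in h\Z\cap[0,2]$ with the following property:

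\vskip 0.1cm
{\it Outside a meager set, each point of $V_i$ can be reached from $o$ in a time within $h$ of $t_i$, and steered to $o$ in a time within $h$ of $t_i'$.}
\vskip 0.1cm

Suppose that a trajectory of duration $t\leq1$ goes from $V_i$ to $V_j$, and let $k$ be an integer with $|t-kh|<h$, so that $0\leq kh\leq1$. If $\Phi$ is the corresponding controlled diffeomorphism, the open set $V_i\cap\Phi^{-1}(V_j)$ is not empty. A generic point of it yields a return time within $3h$ of $t_i+kh+t_j'$. Adding a suitable element of $[p-3h,p+3h]$, we find that $t_i+kh+t_j'+p\in S$. In particular $t_j+t_j'+p\in S$, and hence
\begin{equation}\label{difference}
t_i+kh-t_j\in S-S.
\end{equation}
Notice that $h\in S-S$ as well, and that $t_i-t_j\in S-S$ whenever $V_i$ meets $V_j$.

\vskip 0.2cm

Let $\ell$ be an additive function on the image of $S$. We regard it as a function on $S$, with $\ell(0)=\ell(p)=0$, and extend it to $S-S$ by $\ell(s-s')=\ell(s)-\ell(s')$. The extension is well defined, and respects the relations of at most $10$ terms between elements of $S-S$.

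Fix a partition of unity $(\psi_j)$ subordinate to the cover, and define on $V_i$
$$
\varphi_i=\sum_{j:\ V_j\cap V_i\neq\emptyset}\ell(t_j-t_i)\,\psi_j.
$$
On $V_i\cap V_j$ we have $\varphi_i-\varphi_j=\ell(t_j-t_i)$, which is a constant. The forms $d\varphi_i$ are thus the restrictions of a closed one-form $\omega_\ell$ on $N$, and $\omega_\ell$ depends linearly on $\ell$.

Let $\gamma$ be a trajectory defined on $[0,t]$, with $t\leq1$, $\gamma(0)\in V_i$, $\gamma(t)\in V_j$ and $|t-kh|<h$. We claim that
\begin{equation}\label{integral}
\int_\gamma\omega_\ell=k\,\ell(h)-\ell(t_i+kh-t_j)+\varphi_j(\gamma(t))-\varphi_i(\gamma(0)).
\end{equation}
The right side makes sense by (\ref{difference}). By additivity it does not depend on the admissible choice of $j$ and $k$. Now let the final time $t$ vary. A given choice of $j$ and $k$ remains admissible for nearby times, and $\omega_\ell=d\varphi_j$ on $V_j$. So the difference of the two sides is a locally constant function of $t$. It vanishes at $t=0$, as the choice $j=i$, $k=0$ shows. This proves (\ref{integral}).

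\vskip 0.2cm

Let $s\in S$, and let $\gamma$ be a trajectory of duration $s$ from $o$ to $o$. Cut it into at most $8$ pieces with durations in $h\Z\cap[0,1]$. Choose a set of the cover at each cut point, the same one at both ends of $\gamma$, and add the identities (\ref{integral}). The numbers $t_i+kh-t_j$ add up to $s$, so
$$
\int_\gamma\omega_\ell=\frac sh\,\ell(h)-\ell(s).
$$
If $\omega_\ell$ is exact, the case $s=p$ gives $\ell(h)=0$, and then $\ell=0$. The map $\ell\mapsto[\omega_\ell]\in H^1(N,\R)$ is therefore injective, which proves (a).

Assume finally that $|\ell|\leq1/20$ on $S$, and that $\ell$ coincides modulo $1$ with a character $\xi\neq0$. Then $|\ell|\leq1/10$ on $S-S$, and $|\varphi_i|\leq1/10$. Since $h$ generates the group $G$ of order $pq$, and $\ell(h)\equiv\xi(h)$, we have $|q\,\ell(h)|\geq1/p\geq1/3$. Formula (\ref{integral}) with $t=1$ and $k=q$ gives
$$
\Big|\int_\gamma\omega_\ell-q\,\ell(h)\Big|\leq\frac3{10}
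$$
for every trajectory of duration $1$. One of the forms $\pm30\,\omega_\ell$ then shows that the system winds. This contradiction proves (b).
\eop

\proofof{Theorem \ref{log}}

We may assume that $T=1$. Let $\nu=320\sqrt{1+b_1(N)}\,\log_2(24/\delta)$, and let $t\geq8\nu+3$. Choose $\tau\in[p-h,p]\subset R$ such that $t-\tau\in h\Z$. By Lemmas \ref{sums} and \ref{forms}, $t-\tau$ is congruent modulo $p$ to a sum $\sigma$ of at most $\nu$ elements of $S$. Since $\sigma\leq8\nu\leq t-\tau$, we have $t=\tau+\sigma+jp$ with an integer $j\geq0$. Hence $t\in R$, and $\Tex\leq8\nu+5$ by (\ref{return}).
\eop

\noindent{\bf Remark.} Inequality (\ref{covering}) is used only at the end of the proof of Lemma \ref{sums}. Theorem 3 of \cite{RR23} states that $\mu\leq C\log^3(2d)\max_k(k!)^{1/k}r_k$. One can apply it instead to the cube $[0,1]^d$, whose projections have volume at least $1$. By (\ref{nodense}), each element of $G$ is then a sum of at most $Cad\log^3(2d)$ elements of $S$. This weaker bound is enough to separate the three cases of Theorem \ref{trichotomy}.


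\section{The logarithmic lower bound}\label{lower}

\begin{theorem}\label{examples}
Assume that $n\geq3$ and $\chi(N)=0$. For every integer $k\geq1$ there is a control affine system on $N$, whose control set is a compact box, which is of type $(136,2^{-k-1})$ and satisfies $\Tex\geq k/29-1$.
\end{theorem}

Outside a compact set $K$ the system will carry a clock $\Theta$ with values in $\R/\Z$, and it will move very fast along the level sets of $\Theta$. Inside $K$ it will be slow. The set $K$ is divided into layers, and the clock $2^l\Theta$ can be appreciably shifted only by spending time near the $l$-th layer. A shift of $\Theta$ by $1/3$ shifts all these clocks.

\vskip 0.2cm

We begin with a model in the plane with coordinates $(s,b)$. Put $\eta=2^{-k-3}$ and $\ee(x)=\exp(2\pi ix)$. Choose two smooth functions on $\R$:
\begin{itemize}
\item a function $\kappa$ with $0\leq\kappa'\leq2$, equal to $c$ on $[c-\eta,c+\eta]$ for each $c\in2^{-k}\Z$;
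\item a function $\sigma$ equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,+\infty[$, with $-2\leq\sigma'<0$ on $]0,1[$.
\end{itemize}
Define
$$
\beta=\sigma(b-k),\qquad\qquad\lambda=\beta\,\kappa'(s)\,ds.
$$
Let $C_j=\{(s,b);\ \dist(s,2^{-j}\Z)<\eta\}$, and consider the open sets
$$
\begin{array}{l}
\displaystyle F=\{b<0\}\cup\{b>k+1\}\cup C_0\cup\bigcup_{j=1}^k\big(C_j\cap\{b>j\}\big),\\
\displaystyle F^*=\{b<-1\}\cup\{b>k+2\}\cup C_0\cup\bigcup_{j=1}^k\big(C_j\cap\{b>j+1\}\big).
\end{array}
$$
The complement of $F$ is a row of thickened binary trees. If $(s,b)\in F^*$ and $|b'-b|\leq1$, then $(s,b')\in F$.

Let $\Psi:F\to\R/\Z$ be equal to $\kappa(s)$ for $b<0$, and to $0$ for $b\geq0$. The line $b=0$ meets $F$ only in $C_0$, where $\kappa$ has integer values. Hence $\Psi$ is smooth, and $d\Psi=\lambda$ on $F$.

\begin{lemma}\label{plane}
(a) There are smooth complex functions $G_0,\dots,G_{k-1}$ on the plane, with $|G_l|\leq1$ and $G_l=\ee(2^l\Psi)$ on $F$, such that
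$$
\sum_{l=0}^{k-1}\big|(dG_l-2\pi i\,2^lG_l\,\lambda)(\dot s,\dot b)\big|\leq42
$$
for every tangent vector with $|\dot s|\leq2^{-b}$ and $|\dot b|\leq1$.

(b) Let a curve start from $(s_0,b_0)$, with $-1\leq b_0\leq k+2$, and satisfy $\dot s=2^{-b}$ and $|\dot b|\leq1/20$. Then it reaches a point of $F^*$ in time at most $16$, and until then $s_0\leq s\leq\lceil s_0\rceil$ and $|b-b_0|<1$.
\end{lemma}

\proofof{Lemma \ref{plane}}

Put
$$
G_l=1+\sigma(b-l)\big(\ee(2^l\kappa(s))-1\big).
$$
For $b\leq l$ this is $\ee(2^l\kappa(s))$, and for $b\geq l+1$ it is $1$. It is also equal to $1$ on $C_j$ when $j\leq l$. Hence $G_l=\ee(2^l\Psi)$ on $F$. The terms of the sum with $l\geq b$ vanish. Among the others, at most one has $dG_l\neq0$, and for that one $|dG_l(\dot s,\dot b)|\leq4+4\pi$. The remaining contributions add up to at most $\sum_{l<b}4\pi\,2^{l-b}\leq8\pi$. This proves (a).

For (b) let $j=\max(0,\lfloor b_0\rfloor-2)$, so that $b_0-3<j\leq k$. During a time $16$ we have $|b-b_0|<1$, and $s$ increases by at least $16\cdot2^{-b_0-1}>2^{-j}$. At the first time when $s\in2^{-j}\Z$, either $j=0$ or $b>j+1$. The curve is then in $F^*$.
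\eop

The next lemma installs this model in $N$. It provides a compact set $K$, a submersion $\Theta$ from $\Omega=N\setminus K$ to $\R/\Z$, and two vector fields $X$ and $Z$. A \textit{leaf} is a connected component of a level set of $\Theta$. A \textit{jump} is a smooth path in a leaf, and is given the duration $0$. A \textit{route} is a finite concatenation of jumps and of arcs of integral curves of $X$, $X+Z$ and $X-Z$.

\begin{lemma}\label{structure}
Assume that $n\geq3$ and $\chi(N)=0$. There exist a one-form $\alpha$ and vector fields $X,Z$ on $N$ with $\alpha(X)=1$ and $\alpha(Z)=0$, a compact set $K\neq N$ with an open neighborhood $V$, and smooth maps
$$
\Theta:\Omega=N\setminus K\to\R/\Z,\qquad\vartheta:V\to\R/\Z,\qquad(s,b):V\to\R^2,
$$
with the following properties.

(a) On $\Omega$ we have $\alpha=d\Theta$. On $V$ we have $\alpha=d\vartheta+(s,b)^*\lambda$. On $V\setminus K$ we have $(s,b)\in F$ and $\Theta=\vartheta+\Psi(s,b)$.

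(b) On $K$ we have $Xs=0$, $Zs=2^{-b}$, $|Xb|\leq1/20$ and $|Zb|\leq1/20$.

(c) Any point can be joined to any other by a route of duration at most $66$.
\end{lemma}

\proofof{Lemma \ref{structure}}

\noindent{\it Step 1: a first clock.} By Hopf's theorem $N$ carries a vector field $X_0$ without zeros. There are finitely many pairwise disjoint closed discs transverse to $X_0$, each identified with $\{y\in\R^{n-1};\ |y|\leq3\}$, such that every orbit meets one of the central parts $\{|y|<1\}$.

This is standard (compare \cite{BW72}). Cover $N$ by finitely many compact flow boxes, each inside a larger one, and treat them in turn. An orbit segment of the current box meets the discs already chosen in finitely many points. So a small horizontal disc centered on the segment avoids them, at all heights in some open interval. Finitely many such discs, placed at distinct heights, have central parts that meet all the segments of the box.

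We thicken the discs into disjoint flow boxes
$$
B=\{|y|\leq3,\ -3\leq b\leq k+4\},
$$
in which $X_0$ is a positive multiple of $\partial_b$. Let $O$ be the union of their subsets $\{|y|<1,\ k<b<k+1\}$. This open set meets every orbit of the flow $\phi^0$ of $X_0$. Hence there are a finite partition of unity $(\rho_j)$ and real numbers $\tau_j$ such that each $\rho_j\circ\phi^0_{\tau_j}$ has its support in $O$. The function
$$
\theta=-\sum_j\int_0^{\tau_j}\rho_j\circ\phi^0_t\,dt
$$
satisfies $X_0\theta=1$ outside a compact subset of $O$. Since $X_0\beta<0$ on $O$, we can fix $\varepsilon>0$ such that
\begin{equation}\label{positive}
\varepsilon X_0\theta-\mathbf{1}_O\,X_0\beta\geq\varepsilon\qquad\mbox{on }N.
\end{equation}

Let $A$ be a large integer. In each box put $s=A(2-|y|)$. Let $a$ be the smooth function equal to $A$ for $|y|\leq1$, to $\kappa(s)$ for $1\leq|y|\leq2$, and to $0$ for $|y|\geq2$. The form $a\,d\beta$ is supported in the interior of the box. Summing over the boxes, we define
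$$
\alpha_1=\varepsilon A\,d\theta-\sum a\,d\beta.
$$
By (\ref{positive}), $\alpha_1(X_0)\geq\varepsilon A$. Let $X=X_0/\alpha_1(X_0)$, and let $\phi_t$ be its flow.

Let $K_1$ be the union of the compact sets $\{1\leq|y|\leq2,\ (s,b)\notin F\}$, and $\Omega_1=N\setminus K_1$. In a box put $\vartheta=\varepsilon A\theta-\beta a$ modulo $1$, so that $\alpha_1=d\vartheta+\beta\,da$. Define $\Theta_1:\Omega_1\to\R/\Z$ by
$$
\Theta_1=\vartheta+\mathbf{1}_{\{b<0\}}\,a\quad\mbox{in the boxes},\qquad\Theta_1=\varepsilon A\theta\quad\mbox{elsewhere}.
$$
The two formulas agree near the boundary of a box. Modulo $1$, the term $\mathbf{1}_{\{b<0\}}a$ is $\Psi(s,b)$ for $1\leq|y|\leq2$, and is zero otherwise. So $\Theta_1$ is smooth and $d\Theta_1=\alpha_1$.

In each box take a cutoff function, independent of $A$, equal to $1$ on $\{1\leq|y|\leq2,\ -2\leq b\leq k+3\}$ and to $0$ near $\{y=0\}$ and near $\partial B$. Multiply it by the radial field $-A^{-1}2^{-b}\partial_{|y|}$, and call $W_1$ the sum of these fields. The function $\alpha_1(W_1)=\varepsilon A\,W_1\theta$ does not depend on $A$. Put
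$$
Z_1=W_1-\alpha_1(W_1)X.
$$
Then $\alpha_1(Z_1)=0$, and $Z_1s=2^{-b}$ where the cutoff is $1$.

Let $L=100(k+4)$. Since $\alpha_1(X_0)\geq\varepsilon A$, we can fix $A$ so large that $|Xb|$ and $|Z_1b|$ are at most $1/(2L)$ in the boxes, and that $X$ has no periodic orbit of period at most $2L$. Properties (a) and (b) now hold. However the level sets of $\Theta_1$ may have many components, and we have to connect them.

\vskip 0.2cm

\noindent{\it Step 2: the components to be connected.} Let $\Omega^*$ be the complement in $N$ of the compact sets $\{1\leq|y|\leq2,\ (s,b)\notin F^*\}$. It has three properties.

First, it is connected. Indeed the complement of the disjoint cylinders $\{|y|\leq2,\ -1\leq b\leq k+2\}$ is connected. A point of $\Omega^*$ that lies in a cylinder can leave it, within $\Omega^*$, by increasing $b$.

Secondly, $\phi_t(x)\in\Omega_1$ for $x\in\Omega^*$ and $|t|\leq L$. Indeed, in a box and during such a time, the flow preserves $y$ and changes $b$ by less than $1$.

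Thirdly, by Lemma \ref{plane}(b), every point reaches $\Omega^*$ in time at most $16$ when it follows $X+Z_1$, and also when it follows $X-Z_1$ backward. By continuity and compactness, the same is true with a compact subset $Q$ of $\Omega^*$ in place of $\Omega^*$.

Call \textit{floors} the connected components of $\Theta_1^{-1}(0)$. This level set is a closed hypersurface of $\Omega_1$, transverse to $X$. Only finitely many floors meet the compact subset $\phi_{[-1,1]}(Q)$ of $\Omega_1$. Let $\mathcal P$ be their set.

Say that a point $x\in\Omega^*$ \textit{links} the floors met by the arc $\phi_{]-2,2[}(x)$. This arc meets at least one floor, and meeting a given floor is an open condition on $x$. Since $\Omega^*$ is connected, any two floors of $\mathcal P$ are joined by a finite chain of floors in which consecutive terms are linked by a point of $\Omega^*$. Finitely many points $x_i\in\Omega^*$ suffice for all these chains. After moving them slightly, we may assume that the embedded arcs $\phi_{[-L,L]}(x_i)$ are pairwise disjoint.

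\vskip 0.2cm

\noindent{\it Step 3: ramps.} Transporting by the flow a small piece of the level set of $\Theta_1$ through $x_i$, we obtain pairwise disjoint flow boxes $E_i\subset\Omega_1$. After rescaling the transverse coordinates, we can write each of them as
$$
E=\{(s,y',z)\in\R\times\R^{n-2}\times\R;\ -1\leq s\leq2,\ |y'|\leq L,\ |z|\leq L\},
$$
with $x_i$ at the origin, $X=\partial_z$ and $\alpha_1=dz$. From now on, inside $E$, the letter $s$ denotes this new coordinate, and $b$ denotes the function
$$
b=\frac1{100}\sqrt{1+|y'|^2+z^2}-1.
$$
We have $b>-1$ and $|Xb|\leq1/100$. The set $E'=\{0\leq s\leq1,\ b\leq k+2\}$ is a compact subset of $\Int E$.

In each $E'$ we add the set $\{(s,b)\notin F\}$ to $K_1$, and we put
$$
\alpha=\alpha_1+(s,b)^*\lambda,\qquad\vartheta=\Theta_1,\qquad\Theta=\Theta_1+\Psi(s,b)\ \mbox{ where }(s,b)\in F.
$$
This defines $K$. Outside the sets $E'$ we put $\alpha=\alpha_1$ and $\Theta=\Theta_1$. These objects are smooth, because $\lambda$ and $\Psi$ vanish near $s=0$, near $s=1$, and for $b>k+1$. We still have $\alpha(X)=1$.

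Let $W=2^{-b}\partial_s$ in $E$, so that $0\leq\alpha(W)\leq4$. Choose a cutoff $\psi$ supported in $\Int E$ and equal to $1$ on $E'$. Put
$$
Z=(1-\psi)Z_1+\psi\,\big(W-\alpha(W)X\big)
$$
in each $E$, and $Z=Z_1$ elsewhere. Then $\alpha(Z)=0$. The boxes $E_i$ do not meet $K_1$, so (a) and (b) hold for a small enough neighborhood $V$ of $K$.

For a floor $P$ let $P^\circ=P\setminus\bigcup\Int E_i$. It is obtained from a connected manifold of dimension $n-1\geq2$ by removing the interiors of finitely many disjoint slices $E_i\cap\{z=\mbox{const}\}$, each of which has a connected boundary. So $P^\circ$ is connected, and lies in one leaf.

For $|z_0|<2$ consider the curve $s\mapsto(s,0,z_0-\kappa(s))$, $0\leq s\leq1$, extended with $z$ constant to $s=-1$ and to $s=2$. It lies in $\{b<0\}\subset\Omega$, and $\alpha$ vanishes along it. It is therefore a jump between the slices $z=z_0$ and $z=z_0-1$ of $\partial E$. Thus the sets $P^\circ$ of the floors linked by $x_i$ lie in a common leaf. By Step 2, all the sets $P^\circ$ with $P\in\mathcal P$ lie in a single leaf $\mathcal L$.

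\vskip 0.2cm

\noindent{\it Step 4: routes.} We show that every point can be joined to $\mathcal L$ by a route of duration at most $33$.

First let the point belong to some $E$. If $s\notin[0,1]$ or $b>k+1$, increasing $|y'|$ with $s$ and $z$ fixed is a jump to $\partial E$. Otherwise we follow $X+Z$. On $E'$ we have $Zs=2^{-b}$ and $|Xb|+|Zb|\leq1/20$. By Lemma \ref{plane}(b) we reach, in time at most $16$ and without leaving $E'$, a point where $(s,b)\in F^*$. Since $b>-1$, increasing $|y'|$ from there keeps $(s,b)$ in $F$, and is again a jump to $\partial E$.

Now let the point lie outside the interiors of the $E_i$. Consider the curve that follows $X+Z_1$ to $Q$, and then $X$ to a floor $P\in\mathcal P$. Its duration is at most $17$. It can fail to be a route only on the supports of the cutoffs $\psi$, and only finitely many of its passages through the sets $\Int E_i$ meet these supports.

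Along such a passage $\dot z=1$, because $\alpha_1(Z_1)=0$. We replace it by a route in $\partial E_i$ with the same ends and the same duration: a jump to the side $\{|y'|=L\}$, an arc of $X$ along this side, and a second jump. This is possible because the slices of $\partial E_i$ are connected. If the curve ends in some $\Int E_i$, we treat its last passage in the same way and omit the second jump. In all cases the resulting route ends in $P^\circ\subset\mathcal L$.

The same argument in reversed time, with $X-Z$ and $X-Z_1$, joins $\mathcal L$ to every point by a route of duration at most $33$. A jump in $\mathcal L$ connects the two routes, and (c) is proved.
\eop

\proofof{Theorem \ref{examples}}

Choose finitely many smooth vector fields $Y_j$ that vanish on $K$ and span $\ker\alpha$ at each point of $\Omega$. Consider the system
$$
\dot x=(1+w)X+vZ+\sum_ju_jY_j,\qquad0\leq w\leq2^{-k},\quad|v|\leq1,\quad|u_j|\leq M.
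$$
It steers $x$ to $\phi_1(x)$ in any duration of $[(1+2^{-k})^{-1},1]$, an interval of length at least $2^{-k-1}$.

Let us show that it is controllable in time at most $136$ when $M$ is large. Starting with an arc of $X$ of duration $1$, we can join any two points by a route of duration at most $67$ in which each jump is preceded by an arc of positive duration. Let $c:[0,1]\to\Omega$ parametrize a jump together with the final piece, of small duration $\epsilon$, of the preceding arc. Let $I(\tau)\in[0,\epsilon]$ be the integral of $\alpha$ along the restriction of $c$ to $[0,\tau]$. The curve
$$
t\longmapsto\phi_{t-I(t/\epsilon)}\big(c(t/\epsilon)\big),\qquad0\leq t\leq\epsilon,
$$
has the same ends as $c$. For small $\epsilon$ it stays in $\Omega$ and satisfies $\dot\Theta=1$, so it is a trajectory for $M$ large enough. Any two points are therefore joined by a trajectory of duration at most $67$, for a value of $M$ that depends on them.

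We make $M$ uniform by the compactness argument of \cite{Jouan10}. Fix $o\in\Omega$. The fields $X$ and $Y_j$ span $T_oN$, so $\A(o,\leq1)$ has an interior point when $M=1$. Steering this point to an arbitrary point $y$ shows that $y\in\Int\A(o,\leq68)$ for some $M$. These open sets increase with $M$, so one of them is $N$. The same holds for the time-reversed system. With such an $M$ the system is of type $(136,2^{-k-1})$.

\vskip 0.2cm

It remains to bound $\Tex$ from below. For $0\leq l<k$ define
$$
g_l=\ee(2^l\Theta)\quad\mbox{on }\Omega,\qquad\qquad g_l=\ee(2^l\vartheta)\,G_l(s,b)\quad\mbox{on }V.
$$
By Lemmas \ref{plane}(a) and \ref{structure}(a) this is a smooth function on $N$, with $|g_l|\leq1$. The form $dg_l-2\pi i\,2^lg_l\,\alpha$ vanishes on $\Omega$. On $V$ it is equal to $\ee(2^l\vartheta)\,(s,b)^*(dG_l-2\pi i\,2^lG_l\,\lambda)$.

At the points of $K$, all the velocities of the system satisfy $|\dot s|\leq2^{-b}$ and $|\dot b|\leq1$, by Lemma \ref{structure}(b). Moreover $\alpha(\dot x)=1+w$ everywhere. Along any trajectory we thus have, for almost all $t$,
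$$
\sum_{l=0}^{k-1}\Big|\frac d{dt}\Big(\ee(-2^lt)\,g_l(x(t))\Big)\Big|\leq42+2\pi\sum_{l=0}^{k-1}2^{l-k}\leq49.
$$
Since $|g_l(o)|=1$, every return time $t$ at $o$ satisfies
$$
\sum_{l=0}^{k-1}|\ee(2^lt)-1|\leq49\,t.
$$
If $t\equiv1/3$ modulo $1$, each term on the left is $\sqrt3$, and so $t>k/29$. Hence no positive $t\leq k/29$ congruent to $1/3$ is a return time, and $\Tex\geq k/29-1$.
\eop


\section{The three regimes}\label{regimes}

A manifold that fibers over the circle has zero Euler characteristic. Each closed connected manifold therefore falls under exactly one of the cases below.

\begin{theorem}\label{trichotomy}
There are absolute constants $c,C>0$ such that the following holds for every closed connected manifold $N$ of positive dimension and every $\delta\in\,]0,1]$.

(i) If $\chi(N)\neq0$, then $1\leq W_N(\delta)\leq2$.

(ii) If $\chi(N)=0$ and $N$ does not fiber over the circle, then
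$$
c\,\log\frac2\delta\ \leq\ W_N(\delta)\ \leq\ C\sqrt{1+b_1(N)}\,\log\frac2\delta.
$$

(iii) If $N$ fibers over the circle, then $\displaystyle\frac1{24\,\delta}\leq W_N(\delta)\leq\frac{11}\delta$.

\noindent The lower bounds are realized by control affine systems with compact convex control sets.
\end{theorem}

\proofof{Theorem \ref{trichotomy}}

Let vector fields $Y_j$ span the tangent space at each point. The system $\dot x=\sum u_jY_j$, $\sum u_j^2\leq1$, describes the motions of speed at most $1$ for a Riemannian metric, whose diameter we normalize to $1$. It is of type $(1,1)$, with $\Tex=1$. So $W_N(\delta)\geq1$ on every manifold.

In case (i) the field $f(.,u)$ vanishes at some point $o$. All nonnegative times are return times at $o$, and $\Tex\leq2$ by (\ref{return}). This is the argument of Theorem 5 of \cite{Jouan10}.

In case (ii) the upper bound follows from Lemma \ref{winding} and Theorem \ref{log}. The circle, the torus and the Klein bottle fiber over the circle, so $n\geq3$. For small $\delta$ we apply Theorem \ref{examples} with $k=\lfloor\log_2(1/\delta)\rfloor-9$, and divide all times by $136$. This gives a system of type $(1,\delta)$ with $\Tex\geq(k/29-1)/136$. The other values of $\delta$ are covered by $W_N\geq1$.

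The upper bound of (iii) holds on every manifold. Write $J=[p-\delta,p]$ in (\ref{interval}), with $p\leq3$. The intervals $[j(p-\delta),jp]$ are contained in $R$, and those of indices $j$ and $j+1$ meet when $j\geq\lfloor p/\delta\rfloor$. So $R$ contains $[9/\delta,+\infty[$, and $\Tex\leq11/\delta$.

For the lower bound let $\theta:N\to\R/\Z$ be a fibration. After lifting it to a finite cover of the circle, we may assume that its fibers are connected. Choose $X$ with $X\theta=1$ and fields $Y_j$ that span $\ker d\theta$. For $\delta\leq1/4$ consider
$$
\dot x=(1+w)X+\sum_ju_jY_j,\qquad0\leq w\leq4\delta,\quad|u_j|\leq M.
$$
Given $x$ and $y$, pick $t\in[1,2]$ congruent to $\theta(y)-\theta(x)$. Let $\phi$ be the flow of $X$, and let $\gamma:[0,t]\to N$ be a path in a fiber from $x$ to $\phi_{-t}(y)$. Its speed can be bounded independently of $x$ and $y$. For $M$ large, $\tau\mapsto\phi_\tau(\gamma(\tau))$ is then a trajectory from $x$ to $y$. The transfer from $x$ to $\phi_1(x)$ can be made in any duration of $[(1+4\delta)^{-1},1]$. So the system is of type $(2,2\delta)$.

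If $t$ is a return time, the interval $[t,(1+4\delta)t]$ contains an integer. Hence no $t<1/(8\delta)$ congruent to $1/2$ modulo $1$ is a return time. After dividing all times by $2$ we get $W_N(\delta)\geq1/(16\delta)-1/2$. Together with $W_N\geq1$, this gives $W_N(\delta)\geq1/(24\delta)$ for all $\delta$.
\eop

The systems used for the lower bounds all have a finite $\Tex$, since $\Tex\leq11/\delta$ for the type $(1,\delta)$. Letting $\delta$ tend to $0$, we obtain a statement in which $\delta$ does not appear:

\begin{theorem}\label{uniform}
For a closed connected manifold $N$ the following are equivalent.

(i) There is a constant $C_N$ such that $\Tex\leq C_NT$ for every system on $N$ that is controllable in time at most $T$ and has a finite $\Tex$.

(ii) $\chi(N)\neq0$.

\noindent In that case one can take $C_N=2$.
\end{theorem}


\section{Applications}\label{applications}

\subsection{Spheres and three-dimensional manifolds}

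On even-dimensional spheres $\Tex\leq2T$. On $S^3,S^5,\dots$ no bound in terms of $T$ alone exists, although these spheres are simply connected. There the worst exact controllability time for the type $(T,\delta)$ is of order $T\log(2T/\delta)$, with constants independent of the dimension. On $S^1$ it is of order $T^2/\delta$.

All closed manifolds of odd dimension have zero Euler characteristic. In particular a closed connected three-dimensional manifold fibers over the circle if and only if $W_N(\delta)/\log(2/\delta)$ is unbounded.

\subsection{Compact Lie groups}

Let $N$ be a compact connected Lie group of positive dimension, so that $\chi(N)=0$. If it is not semisimple, it has a surjective homomorphism onto the circle, and case (iii) applies. If it is semisimple, then $b_1(N)=0$ and case (ii) applies with absolute constants.

For instance, a system of type $(T,\delta)$ on $SU(m)$, invariant or not, performs every transfer in any prescribed duration larger than $3000\,T\log_2(24T/\delta)$, whatever the value of $m\geq2$. We do not claim that the logarithm is needed for invariant systems.

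\subsection{Small controls}

Consider the systems
$$
\dot x=X(x)+\sum_ju_jY_j(x),\qquad|u_j|\leq\epsilon\leq1,
$$
where the $Y_j$ span the tangent space at one point at least. Along a short orbit segment through this point, the controls can change the speed by a relative amount proportional to $\epsilon$. So if the system is controllable in time at most $T_\epsilon\geq1$, it is of type $(T_\epsilon,c_0\epsilon)$, with $c_0>0$ independent of $\epsilon$.

The elementary bound on $\Tex$ is then of order $T_\epsilon^2/\epsilon$. Suppose that the drift $X$ has no global cross-section, for example because it has a contractible periodic orbit. Theorem \ref{log} improves the bound to
$$
\Tex\leq C_0\,T_\epsilon\log(2T_\epsilon/\epsilon),
$$
with $C_0$ independent of $\epsilon$.

\subsection{Abelian coverings}

Lemma \ref{sums} also has a consequence outside control theory. Consider a closed Riemannian manifold of diameter $D$ whose fundamental group $G$ is finite, abelian and nontrivial. The classes of the loops of length less than $3D$ at a base point generate $G$, and the relations of at most three terms between them define $G$ (see \cite{Zamora18}). An additive function on this set extends to a homomorphism from $G$ to $\R$, and so vanishes. The lemma applies with $r=0$, and the universal cover has diameter $O(D\log|G|)$. For arbitrary finite fundamental groups, the bounds given in \cite{Zamora18} are $4D\sqrt{|G|}$ and, as a consequence of \cite{BFT17}, $D\cdot o(|G|^\epsilon)$ for every $\epsilon>0$.


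\end{document}
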